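# LOWER BOUNDS ON THE NUMBER OF VERTICES OF THE PERFECTLY MATCHABLE SUBGRAPH POLYTOPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The vertices of the perfectly matchable subgraph polytope of a graph correspond to the node sets that induce a subgraph with a perfect matching. We ask how few such sets there can be when the degrees are given. For an arbitrary simple graph we prove a lower bound in terms of the degrees, attained exactly when every component with an edge is complete bipartite. For bipartite graphs we prove a bound with weights between 0 and 1 on the nodes of one part, using a minimum principle in the space of weights. From it we derive our main result: for every $0<q<1$, the probability that a random node set of density $q$ in a $d$-regular bipartite graph is perfectly matchable, normalized by the order of the graph, is smallest exactly for disjoint copies of $K_{d,d}$. These are the graphs known to have the most matchings. Finally, when $2d$ divides the order, a $d$-regular bipartite graph has at least half as many perfectly matchable sets of each cardinality as the union of copies of $K_{d,d}$ of that order.

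## 1. Introduction

Let $G=(V,E)$ be a finite simple graph. A set $S\subseteq V$, possibly empty, is perfectly matchable if the induced subgraph $\langle S\rangle$ has a perfect matching. The incidence vectors of these sets are the vertices of the perfectly matchable subgraph polytope (PMS polytope) of $G$. Balas and Pulleyblank [2] introduced this polytope and found all of its facets for bipartite $G$.

Here we ask how few vertices the polytope can have, given the degrees of $G$. We know of no earlier treatment of this question. Let $\mu(G)$ be the number of perfectly matchable sets, let $\mu_k(G)$ be the number of those with $2k$ nodes, and put
$$p(G;t)=\sum_k\mu_k(G)\,t^k .$$
Our main result is that every $d$-regular bipartite graph on $2n$ nodes, $d\ge1$, satisfies
$$p(G;t)\ \ge\ \Big(\sum_{k=0}^d\binom dk^2t^k\Big)^{n/d}\qquad\text{for all }t>0, \tag{1.1}$$
with equality only for disjoint copies of $K_{d,d}$.

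Section 2 interprets the question in the scheduling problem of [2]. Section 3 gives a sharp bound on $\mu(G)$ for all graphs, regular or not, by comparing the normal cones of the PMS polytope. That argument covers only $t=1$. Section 4 prepares a different one, by comparing complete bipartite graphs of different sizes and weights. Section 5 uses the comparison to prove a bound for bipartite graphs with node weights in $[0,1]$.

Section 6 completes the proof of (1.1). It also shows that when $d$ divides $n$, (1.1) holds coefficient by coefficient up to a factor of 2.

## 2. Motivation: Selections Versus Schedules

In the bus driver problem of [2], the nodes of a bipartite graph are morning and afternoon half-tours, and the edges join compatible ones. A schedule is a matching. The reformulation proposed there first selects a perfectly matchable set of half-tours and only afterwards pairs them. Thus $\mu_k(G)$ is the number of selections available for $k$ drivers, before the covering constraints are imposed.

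A graph with many schedules need not offer many selections. Two disjoint 4-cycles have 49 matchings, and the 8-cycle has 47. Yet their polynomials $p$ are, respectively,
$$1+8t+18t^2+8t^3+t^4\qquad\text{and}\qquad 1+8t+20t^2+16t^3+t^4 .$$
Davies, Jenssen, Perkins and Roberts [5] proved that disjoint copies of $K_{d,d}$ maximize the generating function of matchings among $d$-regular graphs of the same order, at every positive argument. By (1.1), among bipartite graphs they are at the opposite extreme for selections.

The parameter $t$ also has a direct meaning. Suppose each of the $2n$ half-tours is required with probability $q$, independently of the others. The required half-tours can be paired off with probability
$$(1-q)^{2n}\,p\big(G;\,q^2/(1-q)^2\big).$$
So (1.1) gives the least possible value of the $n$-th root of this probability, for every $0<q<1$, when each half-tour is compatible with exactly $d$ others.

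## 3. A Bound for Arbitrary Graphs via Normal Cones

The polynomial $p(G;t)$ was introduced by Ohsugi and Tsuchiya [8], who identified it, for bipartite $G$, with the $h^*$-polynomial of a lattice polytope. Davis and Kohl [6] gave recurrences for it. A theorem of Röhrle and Ulirsch [9] shows that its coefficients are ultra log-concave for bipartite $G$. These results do not compare graphs with the same degrees.

Such comparisons are available for objects defined by local constraints, such as matchings [5] and graph homomorphisms [10]. They do not apply directly here, since the essential constraints of the PMS polytope can involve arbitrarily large node sets [2, section 6]. However, the conditions for the origin to be an optimal vertex are local, and we will see that the origin has the largest normal cone.

We use the following notation. The family of perfectly matchable sets is $\mathcal M(G)$. The set of neighbors of a node $u$ is $\Gamma(u)$, and $d_u=|\Gamma(u)|$. For $c\in\mathbb R^V$ we write $c(S)=\sum_{u\in S}c_u$. The normal cone of $S\in\mathcal M(G)$ is
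$$N(S)=\{c\in\mathbb R^V\mid c(S)\ge c(T)\ \text{ for all }T\in\mathcal M(G)\}.$$
In particular, $N(\emptyset)$ is defined by $c_u+c_v\le0$, $(u,v)\in E$. For $c$ uniformly distributed on $[-1,1]^V$, let $\omega(G)=\Pr[c\in N(\emptyset)]$.

**Lemma 3.1.** Every $S\in\mathcal M(G)$ satisfies $\Pr[c\in N(S)]\le\omega(G)$. Hence
$$\mu(G)\,\omega(G)\ge1. \tag{3.1}$$
If (3.1) holds with equality, then every path on four nodes in $G$ has adjacent ends.

*Proof.* Fix a perfect matching of $\langle S\rangle$, and denote the mate of $u\in S$ by $u'$. Put $\bar c_u=-c_{u'}$ for $u\in S$, and $\bar c_u=c_u$ for $u\notin S$. The map $c\mapsto\bar c$ preserves the uniform distribution. For $(u,v)\in E$, define
$$T=\begin{cases}S\cup\{u,v\}&\text{if }u,v\notin S,\\ (S\setminus\{u'\})\cup\{v\}&\text{if }u\in S,\ v\notin S,\\ S\setminus\{u',v'\}&\text{if }u,v\in S.\end{cases}$$
If $(u,v)$ is in the matching, delete it. Otherwise insert it, and delete the matching edges that meet it. This gives a perfect matching of $\langle T\rangle$. In each case $\bar c_u+\bar c_v=c(T)-c(S)$. Therefore $c\in N(S)$ implies $\bar c\in N(\emptyset)$, which proves the first assertion. Since the normal cones cover $\mathbb R^V$, (3.1) follows.

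Now let $a,u,v,b$ be a path with nonadjacent ends, and take $S=\{u,v\}$. As $\{a,u,v,b\}\in\mathcal M(G)$, every $c\in N(S)$ satisfies $\bar c_a+\bar c_b\le0$. The vector with entries $1/4$ at $a,b$ and $-1/2$ elsewhere violates this inequality and is interior to $N(\emptyset)$. So $\Pr[c\in N(S)]<\omega(G)$, and (3.1) is strict. ∥

**Theorem 3.2.** Every graph $G$ satisfies
$$\mu(G)\ \ge\prod_{(u,v)\in E}\binom{d_u+d_v}{d_u}^{1/(d_ud_v)}. \tag{3.2}$$
Equality holds if and only if every component with an edge is complete bipartite.

*Proof.* Both sides are multiplicative over components, so we may assume that $G$ is connected and has an edge.

We use a theorem of Sah, Sawhney, Stoner and Zhao [10, Theorem 1.12]. Let the $c_u$ be independent and identically distributed, let $f$ be symmetric, nonnegative and measurable, and put $I(G)=\mathbb E\prod_{(u,v)\in E}f(c_u,c_v)$. Then every triangle-free graph $G$ without isolated nodes satisfies
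$$I(G)\le\prod_{(u,v)\in E}I(K_{d_u,d_v})^{1/(d_ud_v)}. \tag{3.3}$$
Taking for $f$ the indicator of $c_u+c_v\le0$ gives $I=\omega$. Moreover $\omega(K_{a,b})=1/\binom{a+b}a$: after a change of sign on one part, it is the probability that $a$ specified values out of $a+b$ are the smallest.

To allow triangles we use the swapping argument of Zhao [13]. Let $c^1,c^2$ be independent and uniform on $[-1,1]^V$. Let $A$ be the event that both lie in $N(\emptyset)$. Let $B$ be the event that $c^1_u+c^2_v\le0$ and $c^2_u+c^1_v\le0$ for all $(u,v)\in E$. Then $\Pr[A]=\omega(G)^2$, and $\Pr[B]=\omega(G\times K_2)$, where $G\times K_2$ is the bipartite double cover.

Condition on the smaller value $l_u$ and the larger value $h_u$ of $c^1_u,c^2_u$, for all $u$. What remains is an independent fair sign at each node, telling which vector receives $h_u$. If $A$ is still possible, then $h_u+l_v\le0$ and $l_u+h_v\le0$ on every edge. In that case $A$ says that the ends of each edge with $h_u+h_v>0$ have opposite signs, while $B$ says that they have equal signs. Multiplication by one sign vector satisfying $A$ is a bijection between these two sets of sign vectors. Hence $\omega(G)^2\le\omega(G\times K_2)$. The double cover has two copies of each edge of $G$, with the same end degrees. Applying (3.3) to it and using (3.1), we obtain (3.2).

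Since $\mu(K_{a,b})=\sum_k\binom ak\binom bk=\binom{a+b}a$, complete bipartite graphs give equality. Conversely, equality in (3.2) forces equality in (3.1), so every path on four nodes has adjacent ends. If $G$ is bipartite, it is then complete bipartite, since no shortest path has three or more edges.

If $G$ is not bipartite, a shortest odd cycle is chordless, and so must be a triangle. Let $Q$ be a maximal clique containing it. A node $a\notin Q$ adjacent to $u\in Q$ would be adjacent to every other $b\in Q$, by a path $a,u,v,b$ with $v\in Q$. Hence $G=K_{d+1}$ for some $d\ge2$, and $\mu(G)=2^d$. But $\binom{2d}d$ is divisible by the odd number $2d-1>1$, so equality in (3.2) is impossible. ∥

We add two comments.

First, $\omega(G)$ is the volume of $\{x\in[0,1]^V\mid x_u+x_v\le1,\ (u,v)\in E\}$. The upper bound on this volume is known: the regular case is in [13], and the combination of swapping with (3.3) is described in [10]. Our contribution in this section is Lemma 3.1 and its use.

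Second, for bipartite $G$, inequality (3.1) can also be assembled from known results. By [6, Lemma 3.11], $\mu(G)/|V|!$ is then the volume of the antiblocker of the polytope just mentioned. By Saint-Raymond's inequality [11], the product of the two volumes is at least $1/|V|!$. Neither derivation keeps track of the cardinalities of the sets, as (1.1) requires.

## 4. A Comparison of Complete Bipartite Graphs

Fix an integer $d\ge1$. For $b\ge0$, let
$$P_b(t)=p(K_{d,b};t)=\sum_j\binom dj\binom bjt^j .$$
Comparison of coefficients gives, for $b\ge1$,
$$tP_b'=b(P_b-P_{b-1}),\qquad P_b'=dP_{b-1}+(1-t)P_{b-1}'. \tag{4.1}$$
For $b\ge1$ define the following functions of $t$:
$$r_b=\frac{P_{b-1}}{P_b},\qquad x_b=1-r_b,\qquad y_b=\frac{x_b}{r_b}=\frac{P_b}{P_{b-1}}-1,\qquad e_b=bx_b=\frac{tP_b'}{P_b},$$
and put $e_0=0$. If a set $S\in\mathcal M(K_{d,b})$ is drawn with probability proportional to $t^{|S|/2}$, then $y_b$ is the odds that $S$ contains a given node of the part of size $b$. Multiplying the second identity of (4.1) by $t/P_{b-1}$ yields
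$$b\,y_b=dt+(1-t)\,e_{b-1}. \tag{4.2}$$

The aim of this section is to show that an inequality $y_a(s)\le y_b(t)$, where $s,t\in(0,1)$, survives the deletion of nodes. Theorem 4.3 treats the case $a\ge b$, and Theorem 4.5 the case $a\le b$.

**Lemma 4.1.** For each $t\in(0,1)$ there are numbers $\gamma_i>0$ and $\zeta_i>1$, $i=1,\dots,d$, such that
$$x_b=\sum_i\frac{\gamma_i}{b+\zeta_i}\quad(b\ge1),\qquad \sum_i\gamma_i=d,\qquad (1-t)\sum_i\frac{\gamma_i}{\zeta_i-1}=dt. \tag{4.3}$$

*Proof.* Let $Q_\ell(z)=\sum_j\binom\ell j\binom zjt^j$. This polynomial in $z$ has degree $\ell$ and a positive leading coefficient, and $Q_d(b)=P_b$. Applying (4.1) with the two parts interchanged, we get for $\ell\ge2$
$$\ell Q_\ell=\big(tz+\ell+(1-t)(\ell-1)\big)Q_{\ell-1}-(1-t)(\ell-1)Q_{\ell-2}.$$
This holds for all positive integers $z$, hence identically. Since $(1-t)(\ell-1)>0$, it is the recurrence of a sequence of orthogonal polynomials (Meixner polynomials, up to a change of variable). So the zeros of $Q_\ell$ are real and simple, and those of $Q_{\ell-1}$ strictly interlace them [4, Chapter I].

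All these zeros lie below $-1$. This is clear for $Q_1=1+tz$. If it holds for $Q_{\ell-1}$, then $Q_\ell$ has at most one zero in $[-1,\infty)$. It has none, because $Q_\ell(-1)=(1-t)^\ell>0$ and its leading coefficient is positive.

Let $-\zeta_1,\dots,-\zeta_d$ be the zeros of $Q_d$. By interlacing, $Q_{d-1}/Q_d$ has positive residues, so
$$\frac{d\,Q_{d-1}(z)}{Q_d(z)}=\sum_i\frac{\gamma_i\zeta_i}{z+\zeta_i}$$
with all $\gamma_i>0$. Setting $z=0$ and $z=-1$ gives the last two equations of (4.3). The first identity of (4.1), with the parts interchanged, gives $e_b=d-dQ_{d-1}(b)/Q_d(b)$. This equals $\sum_i\gamma_ib/(b+\zeta_i)$, as required. ∥

We record some consequences, valid for $0<t<1$.

(i) The sequences $x_b$ and $y_b$, $b\ge1$, are strictly decreasing, and $x_b$ is convex.

(ii) The sequence $e_b$, $b\ge0$, is increasing, concave, and less than $d$. By (4.2), $by_b$ is increasing.

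(iii) Each $y_b(t)$ is strictly increasing in $t$, with $y_b(0)=0$. This follows by induction on $b$, since the right side of (4.2) increases both with $t$ and with $e_{b-1}$.

**Lemma 4.2.** Let $0<t<1$ and $z_1,\dots,z_b>0$. Put $f_0=0$ and
$$f_m=\frac{mz_m}{1+z_m},\qquad \varepsilon_m=mz_m-dt-(1-t)f_{m-1},\qquad 1\le m\le b.$$
Suppose that $z_b\le y_b(t)$, and that for $m<b$, $\varepsilon_m>0$ implies $\varepsilon_{m+1}>0$. Then $z_m\le y_m(t)$ for all $m$.

*Proof.* By (4.2),
$$m(z_m-y_m)=\varepsilon_m+(1-t)(f_{m-1}-e_{m-1}),$$
and $f_m-e_m$ has the sign of $z_m-y_m$. At a first index with $z_m>y_m$ we would have $\varepsilon_m>0$. All later $\varepsilon$'s would then be positive, and the displayed equation would carry the strict inequality forward to $z_b>y_b$. ∥

**Theorem 4.3.** Let $s,t\in(0,1)$ and $a\ge b\ge1$. If $y_a(s)\le y_b(t)$, then
$$y_{a-b+m}(s)\le y_m(t),\qquad 1\le m\le b.$$

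*Proof.* For $s\le t$ this follows from (i) and (iii). So let $s>t$; then $h=a-b\ge1$ by (iii). We apply Lemma 4.2 to $z_m=y_{m+h}(s)$. Write $M=m+h$, and let $x,y,\gamma_i,\zeta_i$ refer to the parameter $s$. Since $f_{m-1}=(m-1)x_{M-1}$, (4.2) gives
$$\varepsilon_m=(s-t)(d-f_{m-1})-h\big(y_M-(1-s)x_{M-1}\big).$$
By (4.2) and (4.3),
$$d-f_{m-1}=\sum_i\frac{\gamma_i(h+\zeta_i)}{M-1+\zeta_i},$$
$$y_M-(1-s)x_{M-1}=\frac{ds-(1-s)x_{M-1}}M=\sum_i\frac{(1-s)\gamma_i}{(\zeta_i-1)(M-1+\zeta_i)}.$$
The function
$$\varphi(\zeta)=(s-t)(h+\zeta)-\frac{h(1-s)}{\zeta-1}$$
increases from $-\infty$ to $\infty$ on $(1,\infty)$. Let $\zeta^*$ be its zero. Then
$$(M-1+\zeta^*)\,\varepsilon_m=\sum_i\gamma_i\,\varphi(\zeta_i)\,\frac{M-1+\zeta^*}{M-1+\zeta_i}.$$
If $\zeta_i>\zeta^*$, then $\varphi(\zeta_i)>0$ and the fraction increases with $M$. If $\zeta_i<\zeta^*$, then $\varphi(\zeta_i)<0$ and the fraction decreases. So the sum is nondecreasing in $m$, and Lemma 4.2 applies. ∥

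For $a<b$ the comparison is made on average over random deletions. The essential case is $a=b-1$.

**Lemma 4.4.** Let $0<s<t<1$, $b\ge2$, and $y_{b-1}(s)\le y_b(t)$. Put $\sigma_m=(m-1)/(b-1)$, $z_1=y_1(s)$, and
$$z_m=(1-\sigma_m)\,y_m(s)+\sigma_m\,y_{m-1}(s),\qquad 2\le m\le b.$$
Then $z_m\le y_m(t)$ for $1\le m\le b$.

*Proof.* Let $r,x,y,e$ refer to the parameter $s$, let $f_m$ and $\varepsilon_m$ be as in Lemma 4.2, and put $\eta=1/(b-1)$. The main step is to show that
$$g_m=mz_m-(1-s)f_{m-1}$$
is nondecreasing in $m$.

For $1\le j\le b-1$ we have $(j+1)z_{j+1}=(j+1)y_{j+1}+\eta j(j+1)(y_j-y_{j+1})$. By (4.2), this is
$$(j+1)z_{j+1}=ds(1+\eta)+(1-s)\big[e_j+\eta\big((j+1)e_{j-1}-je_j\big)\big]. \tag{4.4}$$
Put $A_1=J_1=0$, and for $2\le j\le b-1$ define
$$\delta_j=x_{j-1}-x_j=r_j-r_{j-1},\qquad A_j=j(j-1)\delta_j^2,\qquad B_j=\frac{1-\sigma_j}{r_{j-1}+\sigma_j\delta_j},\qquad J_j=A_jB_j .$$
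For such $j$,
$$1+z_j=\frac{1-\sigma_j}{r_j}+\frac{\sigma_j}{r_{j-1}}=\frac{r_{j-1}+\sigma_j\delta_j}{r_jr_{j-1}},$$
and therefore $z_j/(1+z_j)=x_j+\sigma_j\delta_j+\sigma_j\delta_j^2B_j$. Multiplying by $j$, we obtain
$$f_j=e_j+\eta\big(je_{j-1}-(j-1)e_j\big)+\eta J_j, \tag{4.5}$$
which is also true for $j=1$. From (4.4) and (4.5),
$$g_{j+1}=ds(1+\eta)-(1-s)\,\eta\,(e_j-e_{j-1}+J_j). \tag{4.6}$$

Since $g_1=ds$ and $e_1\le y_1=ds$, we have $g_2\ge g_1$. By (4.6), the remaining inequalities $g_{j+2}\ge g_{j+1}$ amount to
$$J_{j+1}-J_j\le\Delta_j,\qquad 1\le j\le b-2, \tag{4.7}$$
where
$$\Delta_j=2e_j-e_{j-1}-e_{j+1}=(j+1)\delta_{j+1}-(j-1)\delta_j .$$
Here and below, terms with the factor $j-1$ are absent for $j=1$. By (ii), $\Delta_j\ge0$.

Three estimates give (4.7). First, $\delta_j\ge\delta_{j+1}>0$ for $j\ge2$ by (i), so
$$A_{j+1}-A_j=j\big[(j+1)\delta_{j+1}^2-(j-1)\delta_j^2\big]\le j\,\delta_{j+1}\Delta_j .$$
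Second, the numerator of $B_j$ lies in $[0,1]$ and decreases with $j$, while its denominator lies between $r_{j-1}$ and $r_j$. Hence $B_j$ is nonincreasing and $0\le B_{j+1}\le1/r_j$. Third, $j/r_j=j+jy_j$ is increasing by (ii), which means that $j\delta_{j+1}\le r_j$. Thus
$$J_{j+1}-J_j\le(A_{j+1}-A_j)B_{j+1}\le\frac{j\,\delta_{j+1}}{r_j}\,\Delta_j\le\Delta_j .$$
This proves that $g_m$ is nondecreasing.

Next, $f_m$ is nondecreasing. We have $f_1>f_0$. If $m\ge2$ and $f_{m-1}\ge f_{m-2}$, then $mz_m=g_m+(1-s)f_{m-1}\ge(m-1)z_{m-1}$. Since $1/f_m=1/m+1/(mz_m)$, it follows that $f_m\ge f_{m-1}$.

Consequently $\varepsilon_m=g_m+(t-s)f_{m-1}-dt$ is nondecreasing. As $z_b=y_{b-1}(s)\le y_b(t)$, Lemma 4.2 applies. ∥

**Theorem 4.5.** Let $s,t\in(0,1)$, $1\le a\le b$, and $y_a(s)\le y_b(t)$. Let $C\subseteq U$ be sets with $|C|=a-1$ and $|U|=b-1$. If $1\le m\le b$ and $Y$ is a uniformly random subset of $U$ of cardinality $m-1$, then
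$$\mathbb E\;y_{1+|C\cap Y|}(s)\le y_m(t).$$

*Proof.* We use induction on $b-a$. If $a=b$, then $C=U$ and $s\le t$, so the assertion follows from (iii).

Let $a<b$. By (i), (iii) and continuity, there is $t'\in(0,t)$ with $y_{b-1}(t')=y_b(t)$. Choose $U'$ with $C\subseteq U'\subset U$ and $|U'|=b-2$, and let $m'=1+|Y\cap U'|$. Given $m'$, the set $Y\cap U'$ is uniform among the subsets of $U'$ of its size. By induction,
$$\mathbb E\;y_{1+|C\cap Y|}(s)\le\mathbb E\;y_{m'}(t').$$
Now $m'=m-1$ with probability $(m-1)/(b-1)$, and $m'=m$ otherwise. By Lemma 4.4, with $t'$ in place of $s$, the right side is at most $y_m(t)$. ∥

## 5. A Weighted Bound via a Minimum Principle

Let $G=(V_1\cup V_2,E)$ be bipartite, with $d_v\le d$ for all $v\in V_2$. For a vector $\lambda\ge0$ indexed by $V_1$, define
$$p(G;\lambda)=\sum_{S\in\mathcal M(G)}\ \prod_{i\in S\cap V_1}\lambda_i,\qquad F(G;\lambda)=\prod_{i\in V_1}P_{d_i}(\lambda_i)^{1/d}.$$
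If all $\lambda_i$ equal $t$, then $p(G;\lambda)=p(G;t)$. We write $\partial_u$ for $\partial/\partial\lambda_u$, and omit $\lambda$ when it is fixed.

**Theorem 5.1.** If $G$ is bipartite and every node of $V_2$ has degree at most $d$, then
$$p(G;\lambda)\ \ge\ \prod_{i\in V_1}p(K_{d,d_i};\lambda_i)^{1/d}\qquad\text{for all }\lambda\in[0,1]^{V_1}.$$

Letting the data vary from node to node, so that an induction can go through, is also the strategy of [10]. Here the separate weights allow us to minimize $p/F$ and then differentiate with respect to a single, well chosen weight. Two lemmas supply the derivative estimates.

For $u\in V_1$ and an ordering $v_1,\dots,v_b$ of $\Gamma(u)$, let $G_j=G-\{v_1,\dots,v_j\}$, with $G_0=G$.

**Lemma 5.2.** If $\lambda_u\le1$, then for every ordering of $\Gamma(u)$,
$$\partial_up(G)\ge\sum_{j=1}^b(1-\lambda_u)^{j-1}p(G_j).$$

*Proof.* Let $v\in\Gamma(u)$. The derivative $\partial_up(G)$ is a sum over the sets $S\in\mathcal M(G)$ that contain $u$. Those avoiding $v$ contribute $\partial_up(G-v)$. Those containing $v$ include all sets $T\cup\{u,v\}$ with $T\in\mathcal M(G-u-v)$, so they contribute at least
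$$p(G-u-v)=p(G-v)-\lambda_u\partial_up(G-v).$$
Hence $\partial_up(G)\ge p(G-v)+(1-\lambda_u)\partial_up(G-v)$. Since $1-\lambda_u\ge0$, we may iterate this inequality for $v_1,\dots,v_b$. At the end, $\partial_up(G_b)=0$. ∥

Call $i\in V_1$ *active* if $\lambda_i>0$ and $d_i>0$.

**Lemma 5.3.** Let $\lambda\in[0,1)^{V_1}$, and let $u$ maximize $y_{d_i}(\lambda_i)$ over the active nodes $i$. If $\Gamma(u)$ is ordered uniformly at random, then
$$\sum_{j=1}^b(1-\lambda_u)^{j-1}\,\mathbb E\,F(G_j)\ \ge\ \partial_uF(G). \tag{5.1}$$

*Proof.* Put $t=\lambda_u$. Fix $j$, put $m=b-j+1$, and let $D_i$ be the degree of $i$ in $G_{j-1}$. Then
$$\log\frac{F(G_{j-1})}{F(G_j)}=\frac1d\sum_{i\in\Gamma(v_j)}\log\big(1+y_{D_i}(\lambda_i)\big). \tag{5.2}$$
Condition on $v_j=v$. Then $Y=\{v_{j+1},\dots,v_b\}$ is a uniformly random subset of $U=\Gamma(u)\setminus\{v\}$ of cardinality $m-1$. We claim that, under this conditioning,
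$$\mathbb E\;y_{D_i}(\lambda_i)\le y_m(t)\qquad\text{for every }i\in\Gamma(v). \tag{5.3}$$
If $\lambda_i=0$, the left side is zero. Otherwise $i$ is active, so $y_{d_i}(\lambda_i)\le y_b(t)$, and there are two cases.

If $d_i\ge b$, then $D_i\ge d_i-(j-1)=d_i-b+m$. Thus (5.3) follows from (i) and Theorem 4.3, even without the expectation.

If $d_i<b$, choose $C\subseteq U$ with $\Gamma(i)\cap U\subseteq C$ and $|C|=d_i-1$. This is possible because $v\in\Gamma(i)\setminus U$. All deleted neighbors of $i$ lie in $C\setminus Y$, so $D_i\ge1+|C\cap Y|$. Thus (5.3) follows from (i) and Theorem 4.5.

The sum in (5.2) has at most $d$ terms. By (5.3) and the concavity of the logarithm,
$$\mathbb E\log\frac{F(G_{j-1})}{F(G_j)}\le\log\big(1+y_m(t)\big)=\log\frac{P_{b-j+1}(t)}{P_{b-j}(t)}. \tag{5.4}$$
Adding these inequalities for the first $j$ steps and applying Jensen's inequality, we get
$$\mathbb E\,F(G_j)\ge F(G)\,P_{b-j}(t)/P_b(t).$$
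On the other hand, iterating the second identity of (4.1) gives
$$\sum_{j=1}^b(1-t)^{j-1}P_{b-j}(t)=P_b'(t)/d .$$
So the left side of (5.1) is at least $F(G)P_b'(t)/(dP_b(t))=\partial_uF(G)$. ∥

*Proof of Theorem 5.1.* We use induction on $|V_2|$, with $d$ fixed. For $V_2=\emptyset$ both sides equal 1. By continuity it is enough to prove $p\ge F$ on each box $[0,\tau]^{V_1}$ with $\tau<1$.

Let $\lambda$ minimize $p(G)/F(G)$ on this box, and suppose that the minimum $\rho$ is less than 1. Some node is active, for otherwise $F(G)=1\le p(G)$. Choose $u$ as in Lemma 5.3. Since $\lambda_u$ can be decreased within the box, $\partial_u(p/F)\le0$ at $\lambda$. As $\partial_uF(G)>0$, this gives
$$\partial_up(G)\le\rho\,\partial_uF(G)<\partial_uF(G).$$
But Lemma 5.2, the induction hypothesis for the graphs $G_j$, and Lemma 5.3 give
$$\partial_up(G)\ge\sum_{j=1}^b(1-\lambda_u)^{j-1}\,\mathbb E\,p(G_j)\ge\sum_{j=1}^b(1-\lambda_u)^{j-1}\,\mathbb E\,F(G_j)\ge\partial_uF(G), \tag{5.5}$$
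a contradiction. ∥

## 6. Regular Bipartite Graphs

Theorem 5.1 contains (1.1) for $t\le1$. To reach larger $t$ we use the fact that a regular bipartite graph of positive degree has a perfect matching. For bipartite graphs, a weaker form of the next lemma, concerning partial sums, follows from [8] and Stanley's inequalities [12].

**Lemma 6.1.** If a graph $G$ on $2n$ nodes has a perfect matching, then $\mu_k(G)\le\mu_{n-k}(G)$ for $k\le n/2$.

*Proof.* Fix a perfect matching $M$. Classify the sets $S\in\mathcal M(G)$ by the set $R$ of those nodes of $S$ whose mates are outside $S$. Consider one class, and let $\ell=n-|R|$. Each of its members consists of $R$ and the ends of some of the $\ell$ edges of $M$ that miss $R$. The edge sets arising in this way form a family closed under taking supersets.

By double counting, the proportion of $j$-element sets that belong to such a family is nondecreasing in $j$. So for $j\le\ell/2$ the family has at least as many members of size $\ell-j$ as of size $j$. For $j=k-|R|/2$, these sizes correspond to $|S|=2(n-k)$ and $|S|=2k$. Summing over the classes proves the lemma. ∥

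**Theorem 6.2.** Let $G$ be a $d$-regular bipartite graph on $2n$ nodes, $d\ge1$, and let $t>0$. Then
$$p(G;t)\ge p(K_{d,d};t)^{n/d},$$
with equality if and only if every component of $G$ is $K_{d,d}$.

*Proof.* If every component is $K_{d,d}$, equality is clear. Assume otherwise; we prove strict inequality. For $t=1$ it follows from Theorem 3.2.

Let $t<1$, and suppose that equality holds. By Theorem 5.1, the vector $\lambda=(t,\dots,t)$ is then an interior minimum of $p/F$, with value 1. Hence $\partial_up(G)=\partial_uF(G)$ for all $u\in V_1$. Also, every $u\in V_1$ satisfies the hypothesis of Lemma 5.3.

Since some component is not $K_{d,d}$, there are $u,i\in V_1$ with a common neighbor $v$ and with a node $w\in\Gamma(u)\setminus\Gamma(i)$. With positive probability, the ordering of $\Gamma(u)$ begins with $w,v$. In that event, at step $j=2$ we have $y_{D_i}(t)=y_d(t)<y_{d-1}(t)$. All degrees being equal, (5.3) holds for every ordering without the expectation. So (5.4) is strict for $j=2$. Then (5.1) is strict, and (5.5) gives $\partial_up(G)>\partial_uF(G)$, a contradiction.

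Finally, let $t>1$. By Lemma 6.1,
$$p(G;t)-t^np(G;1/t)=\sum_{k<n/2}\big(\mu_{n-k}(G)-\mu_k(G)\big)(t^{n-k}-t^k)\ge0 .$$
Since $t^dP_d(1/t)=P_d(t)$, the previous case gives $p(G;t)>t^nP_d(1/t)^{n/d}=P_d(t)^{n/d}$. ∥

We pass from the polynomial to its coefficients with the help of three known results.

(a) If $G$ is bipartite with two parts of size $n$, then $\mu_k(G)/\binom nk$ is log-concave in $k$ [9, Theorem A and Example 2.4].

(b) If $X$ is a sum of independent 0-1 random variables and has variance $\sigma^2>0$, then $\Pr[X=k]\le0.47/\sigma$ for every $k$ [1].

(c) For $0<k<n$, the number $\beta=\binom nk k^k(n-k)^{n-k}/n^n$ satisfies $\beta^2\ge n/(8k(n-k))$ [7, Chapter 10, Lemma 7].

The way (a) is used below comes from Gurvits's capacity method; see [3].

**Theorem 6.3.** Let $d$ divide $n$, and let $H$ consist of $n/d$ disjoint copies of $K_{d,d}$. Then every $d$-regular bipartite graph $G$ on $2n$ nodes satisfies
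$$\mu_k(G)\ge\tfrac12\,\mu_k(H),\qquad 0\le k\le n.$$

*Proof.* The case $k=0$ is trivial, and $\mu_k(H)=\mu_{n-k}(H)$. So by Lemma 6.1 we may assume $1\le k\le n/2$. Let
$$L=\inf_{t>0}\,t^{-k}p(H;t).$$
The numbers $\mu_0(G),\dots,\mu_n(G)$ are positive. By (a), there is $\alpha>0$ such that
$$\mu_j(G)\Big/\binom nj\le\alpha^{j-k}\,\mu_k(G)\Big/\binom nk\qquad\text{for all }j.$$
Multiply by $\binom nj\tau^{j-k}$, where $\alpha\tau=k/(n-k)$, and sum over $j$. The result is $\tau^{-k}p(G;\tau)\le\mu_k(G)/\beta$. By Theorem 6.2,
$$\mu_k(G)\ge\beta L. \tag{6.1}$$

To bound $\mu_k(H)$ from above, write $x=x_d(t)=tP_d'/(dP_d)$. We first show that
$$tx'\ge\tfrac12\,x(1-x),\qquad 0<t\le1. \tag{6.2}$$
Let $Z$ take the value $j$ with probability $\binom dj^2t^j/P_d(t)$. Its mean is $dx$ and its variance is $d\,t\,x'$. From $j\binom dj=(d-j+1)\binom d{j-1}$ we get $\mathbb EZ^2=t\,\mathbb E(d-Z)^2$, that is,
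$$(1-t)\,tx'=d\big[t(1-x)^2-x^2\big].$$
Put $w=x/\big((1-x)\sqrt t\big)$. Then for $0<t<1$,
$$\frac{tw'}w=\frac{tx'}{x(1-x)}-\frac12=\frac{d\sqrt t}{1-t}\,\psi(t),\qquad\text{where}\quad\psi(t)=\frac1w-w-\frac{1-t}{2d\sqrt t}.$$
As $t\to0$ we have $w\sim d\sqrt t$, so $\psi>0$ near 0. At a first zero of $\psi$ in $(0,1)$ we would have $w'=0$. Since $(1-t)/\sqrt t$ has a negative derivative, this would give $\psi'>0$, which is impossible at a first zero. Thus $\psi>0$ on $(0,1)$, and (6.2) follows, at $t=1$ by continuity.

Since $x(0)=0$ and $x(1)=1/2$, we can choose $t\in(0,1]$ with $x(t)=k/n$. The function $\log\big(t^{-k}p(H;t)\big)$ is convex in $\log t$ and is stationary at this $t$, so $L$ is attained there. Let $X$ be the sum of $n/d$ independent copies of $Z$. Then
$$\mu_k(H)=L\,\Pr[X=k].$$
The polynomial $P_d(t)$ equals $(1-t)^d$ times the Legendre polynomial of degree $d$ evaluated at $(1+t)/(1-t)$. Its zeros are therefore real and negative, and $X$ is distributed as a sum of independent 0-1 variables. By (6.2), its variance satisfies
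$$\sigma^2=n\,t\,x'\ge\frac{k(n-k)}{2n}.$$
By (c), $\beta\sigma\ge1/4$. Now (6.1) and (b) give
$$\frac{\mu_k(G)}{\mu_k(H)}\ge\frac{\beta\sigma}{0.47}>\frac12 .\qquad∥$$

Bipartiteness cannot be dropped from Theorem 6.2, although by Theorem 3.2 it is not needed at $t=1$. For the triangle the inequality would read $1+3t\ge(1+4t+t^2)^{3/4}$, which fails at $t=3$.

Two questions remain open. We do not know whether Theorem 5.1 holds for arbitrary nonnegative weights. Nor do we know whether the factor $1/2$ in Theorem 6.3 can be replaced by 1.
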